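# A short proof of sure screening for the fused interaction filter

Claude

*Autonomous unpublished manuscript*

The fused interaction filter of Chamlal, Benzmane and Ouaderhman (Math. Model. Comput. **10** (3), 703–711 (2023)) screens pairs of features for a continuous response. We give a short proof of its sure screening property. One observation has little influence on the fused score, and Jensen's inequality bounds the mean of the score from below. A single application of the bounded differences inequality then proves the theorem, with a better error bound and without balanced slices. The argument extends to slices cut at sample quantiles. The original statement invokes a fourth condition that is not printed. We supply one that covers every case in which the original bound gives the conclusion, and prove that it is sharp up to a constant factor.

**Keywords:** *interaction screening; sure screening; Kendall's tau; slicing; bounded differences.*

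**2010 MSC:** 62G20, 62H20, 60E15

## 1. Introduction

When features far outnumber observations, most of them are usually discarded before a model is fitted. Following Fan and Lv [1], such a procedure has the sure screening property if it keeps everything relevant with probability tending to one. In interaction screening the objects to be kept are pairs of features, as in the model

$$Y=\alpha_0+\sum_{j=1}^{p}\alpha_jX_j+\sum_{j<k}\gamma_{jk}X_jX_k+\xi, \tag{1}$$

where the noise $\xi$ is independent of the features.

For a categorical response, Anzarmou, Mkhadri and Oualkacha [2] introduced the Kendall interaction filter, which compares Kendall's tau within each class with its overall value. Chamlal, Benzmane and Ouaderhman [3] carried it over to a continuous response by slicing and fusion [4, 5]. Their main theorem is the sure screening property of the resulting filter. Their proof, adapted from [2], is the only earlier one we know.

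In this paper we prove that theorem by treating the whole score as one function of the sample. We use no result of [2] or [3]. The only outside tool in the main proof is McDiarmid's inequality [6]. Its application to an ordinary Kendall's tau is standard (see, for example, [7, Appendix A]), and the idea of controlling a whole $L_1$-type statistic through the influence of one observation is familiar from Devroye's work on density estimation [8, 9]. Our contribution is to show that this idea handles the fused score directly, despite its random slice sizes.

Section 2 gives the definitions and the proof, which is contained in Section 2.3.1. It then treats sample quantiles and sets up a limiting scenario. Section 3 uses this scenario to show that the growth condition cannot be omitted, and compares our result with [3]. Section 4 concludes.

## 2. Method

### 2.1. Motivation

The proof in [3] splits the estimation error into three parts, coming from the slice frequencies, the overall tau and the within-slice taus. Each part needs its own tail bound. Two of them also need a union bound over slices, and the last needs a tail bound conditional on the labels.

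This splitting can be avoided. Inserting a point into a slice of size $m$ changes its tau by $O(1/m)$, but the score weights that tau by $m/n$. The slice size cancels, so even a nearly empty slice contributes a change of only $O(1/n)$. Moreover, sure screening concerns only scores that are too small, and this is the direction in which Jensen's inequality controls the mean of an absolute value.

### 2.2. The fused filter

Let $(X_{a1},\dots,X_{ap},Y_a)$, $a=1,\dots,n$, be independent copies of $(X_1,\dots,X_p,Y)$, with $n\geqslant 8$ and $p\geqslant2$. Both $p$ and the distribution may depend on $n$, and model (1) need not hold. Put

$$L=\lceil\log n\rceil,\qquad N=L-2.$$

For $i=1,\dots,N$, let $P_i$ be a partition of the real line into $g_i=i+2$ intervals, called slices. As in the proof in [3], the partitions are nonrandom. Sample quantiles are treated in Section 2.3.2. We write $\sum_J$ for $\sum_{i=1}^N\sum_{J\in P_i}$, a sum of at most $L^2$ terms.

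Fix a pair $j<k$ and set

$$h_{ab}=2\,\mathbb I\{(X_{aj}-X_{bj})(X_{ak}-X_{bk})>0\}-1\in\{-1,1\}.$$

For $A\subseteq\{1,\dots,n\}$, let $\widetilde\tau_A$ be the average of $h_{ab}$ over the pairs $a<b$ in $A$, with $\widetilde\tau_A=0$ if $|A|\leqslant1$. The overall empirical and population taus are $\widetilde\tau=\widetilde\tau_{\{1,\dots,n\}}$ and $\tau=\mathbb Eh_{12}$. For a slice $J$, put

$$A_J=\{a:Y_a\in J\},\quad n_J=|A_J|,\quad \pi_J=\mathbb P(Y\in J),\quad \tau_J=\mathbb E[h_{12}\mid Y_1,Y_2\in J],$$

with $\tau_J=0$ if $\pi_J=0$. In this notation, the population and empirical scores of [3] are

$$f_{j,k}=\sum_J\pi_J|\tau_J-\tau|,\qquad \widetilde f_{j,k}=\frac1n\sum_J|D_J|,\qquad\text{where } D_J=n_J(\widetilde\tau_{A_J}-\widetilde\tau). \tag{2}$$

Let $I$ be the set of interactive pairs, which we may assume nonempty. The theorem of [3] concerns the selected set

$$\widehat I=\{(j,k): j<k,\ \widetilde f_{j,k}>cn^{-r}\},$$

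where $c$ and $r$ are the constants of Condition 2 below.

### 2.3. Theoretical results

Three conditions are listed in [3].

**Condition 1.** For some constants $c_1,c_2$, every $J\in P_i$ satisfies $c_1/g_i\leqslant\pi_J\leqslant c_2/g_i$.

**Condition 2.** For some $c>0$ and $0\leqslant r<1/2$, every $(j,k)\in I$ satisfies $f_{j,k}>2cn^{-r}$.

**Condition 3.** For some $\eta>0$, $\log p=O(n^\eta)$.

The theorem there is stated under "Conditions 1–4", but no fourth condition is given. One is needed, because the conclusion is false under Conditions 1–3 alone (Proposition 2). We use the following.

**Condition 4.** For all large $n$, $\ \log|I|\leqslant c^2n^{1-2r}/(300N^2)$.

Since $|I|\leqslant p^2$, Condition 4 follows from Condition 3 in the usual range $\eta<1-2r$. This is also the range allowed by condition (C4) of [2] when there are $L$ classes. If $|I|$ grows at most polynomially in $n$, Condition 4 holds for every $p$. Section 3.2 shows that it holds whenever the probability bound of [3] tends to one.

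We use the following form of the bounded differences inequality.

**McDiarmid's inequality [6].** *Let $F$ be a measurable function of $n$ independent random vectors. Suppose that replacing any one of them changes $F$ by at most $\beta$. Then, for all $u>0$,*

$$\mathbb P(F\leqslant\mathbb EF-u)\leqslant\exp\left(-\frac{2u^2}{n\beta^2}\right). \tag{3}$$

#### 2.3.1. Lemma and Theorem

**Lemma 1.** *For every pair $j<k$ and every $\varepsilon\geqslant6L^2/n$,*

$$\mathbb P\big(\widetilde f_{j,k}\leqslant f_{j,k}-\varepsilon\big)\leqslant\exp\left(-\frac{n\varepsilon^2}{288N^2}\right).$$

**Proof.** *Influence of one observation.* Let $|A|=m\geqslant1$, $a\notin A$ and $|t|\leqslant1$. Since $\binom{m+1}2\widetilde\tau_{A\cup\{a\}}=\binom m2\widetilde\tau_A+\sum_{b\in A}h_{ab}$, we have

$$(m+1)(\widetilde\tau_{A\cup\{a\}}-t)-m(\widetilde\tau_A-t)=\frac2m\sum_{b\in A}h_{ab}-\widetilde\tau_A-t\in[-4,4]. \tag{4}$$

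For $m=0$ the left side is $-t$, so the bound still holds.

Now replace one observation, and follow $\sum_{J\in P_i}|D_J|$ for a single partition. Holding $t=\widetilde\tau$ at its old value, delete the old observation from its slice and insert the new one into its slice. By (4), each step changes the sum by at most $4$. Then update $\widetilde\tau$. It moves by at most $2(n-1)/\binom n2=4/n$, and the slice sizes add up to $n$, so the sum again changes by at most $4$. Hence $\widetilde f_{j,k}$ changes by at most $\beta=12N/n$.

*The mean.* Given $A_J$, the observations in it are independent, each with the conditional law given $Y\in J$. Therefore

$$\mathbb E[n_J\widetilde\tau_{A_J}]=\tau_J\,\mathbb E[n_J\mathbb I\{n_J\geqslant2\}]=n\pi_J\tau_J-\tau_J\,\mathbb P(n_J=1).$$

By symmetry, and because $h_{12}$ is independent of $Y_3,\dots,Y_n$,

$$\mathbb E[n_J\widetilde\tau]=\mathbb E[n_Jh_{12}]=n\pi_J\tau+2\,\mathbb E\big[(\mathbb I\{Y_1\in J\}-\pi_J)h_{12}\big].$$

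The two remainders are at most $1$ and $2$ in absolute value. Thus $\mathbb E|D_J|\geqslant|\mathbb ED_J|\geqslant n\pi_J|\tau_J-\tau|-3$, and summing over $J$ gives

$$\mathbb E\widetilde f_{j,k}\geqslant f_{j,k}-3L^2/n\geqslant f_{j,k}-\varepsilon/2.$$

Apply (3) with $u=\varepsilon/2$. ∎

**Theorem 1 (The sure screening property).** *Under Condition 2, as soon as $cn^{-r}\geqslant6L^2/n$,*

$$\mathbb P(I\subseteq\widehat I)\geqslant1-|I|\exp\left(-\frac{c^2n^{1-2r}}{288N^2}\right). \tag{5}$$

*Consequently $\mathbb P(I\subseteq\widehat I)\to1$ under Conditions 2 and 4, and in particular under Conditions 1–4.*

**Proof.** A pair in $I\setminus\widehat I$ satisfies $\widetilde f_{j,k}\leqslant cn^{-r}<f_{j,k}-cn^{-r}$. Lemma 1 with $\varepsilon=cn^{-r}$, summed over $I$, gives (5). Since $r<1/2$, the bound applies for all large $n$, and $n^{1-2r}/N^2\to\infty$. Condition 4 therefore makes its last term tend to zero. ∎

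This completes the proof of the main theorem. The remaining sections are complements.

#### 2.3.2. The algorithm with sample quantiles

The algorithm of [3] computes its cut points from the data, a step that the proof there does not address. For other fused filters, sample and population quantiles have been compared under a regularity condition on the conditional law of the features [5, 10]. Here (4) makes such a condition unnecessary.

Suppose that $Y$ has a continuous distribution function and that $P_i$ is cut at points $q_{is}$ with $\mathbb P(Y<q_{is})=s/g_i$, for $1\leqslant s<g_i$. Slices are closed on the left. Let $\widehat f_{j,k}$ be the empirical score obtained by cutting instead at sample quantiles $\widehat q_{is}$. By this we mean any ordered cut points such that the number of responses below $\widehat q_{is}$ is within $1$ of $ns/g_i$.

**Proposition 1.** *Under Conditions 2 and 4, $\ \mathbb P\big(\widehat f_{j,k}>cn^{-r}\text{ for all }(j,k)\in I\big)\to1$.*

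**Proof.** Let $R$ count the pairs $(a,i)$ for which observation $a$ receives different labels from the two versions of the $i$th partition. A relabelling is one deletion and one insertion, and it leaves $\widetilde\tau$ unchanged. By (4),

$$\max_{j<k}|\widehat f_{j,k}-\widetilde f_{j,k}|\leqslant8R/n.$$

A label changes only if, for some $s$, the response is below exactly one of $q_{is}$ and $\widehat q_{is}$. For given $i$ and $s$, there are at most $|B-ns/g_i|+1$ such responses, where $B=\#\{a:Y_a<q_{is}\}$ is binomial with mean $ns/g_i$ and variance at most $n/4$. Hence $\mathbb ER\leqslant L^2(\sqrt n/2+1)$.

By Markov's inequality, $8R/n\leqslant0.01\,cn^{-r}$ with probability tending to one. Now repeat the proof of Theorem 1 with $\varepsilon=0.99\,cn^{-r}$, noting that $0.99^2/288>1/300$. ∎

### 2.4. A limiting scenario

To test Condition 4, we construct an instance of (1) with many weak interactions. Fix $c>0$ and $0\leqslant r<1/2$, and put

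$$\theta=\frac{14cn^{-r}}N,\qquad M=\lceil e^{3n\theta^2}\rceil,\qquad p=2M+1.$$

Then $\theta\to0$ and $n\theta^2\to\infty$. We take $n$ large enough that $\theta^2\leqslant1/2$.

Let $S$ be a uniform random sign. Given $S$, let the pairs $(X_{2\ell-1},X_{2\ell})$, $\ell=1,\dots,M$, be independent, each with density $(1+\theta Suv)/4$ on $[-1,1]^2$. This is a rescaled Farlie–Gumbel–Morgenstern copula [11]. Let $\xi$ be uniform on $(-1,1)$ and independent of all these variables. Define

$$X_p=S-\sum_{\ell=1}^MX_{2\ell-1}X_{2\ell},\qquad Y=X_p+\sum_{\ell=1}^MX_{2\ell-1}X_{2\ell}+\xi.$$

Thus $Y=S+\xi$ is uniform on $(-2,2)$, and $S$ is its sign. Each $P_i$ is chosen to have slices of equal probability.

The interactive pairs are $I=\{(2\ell-1,2\ell):1\leqslant\ell\leqslant M\}$. Every other pair $(j,k)$ has $f_{j,k}=0$. Indeed, changing both signs in a suitable block $(X_{2\ell-1},X_{2\ell})$ preserves the joint law, fixes $Y$, and reverses exactly one of $X_j,X_k$. As ties have probability zero, all population taus of that pair vanish.

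## 3. Results and discussion

### 3.1. Results of the limiting scenario

**Proposition 2.** *The scenario of Section 2.4 satisfies Conditions 1–3 with $\eta=1-2r$, and $\log|I|\sim588\,c^2n^{1-2r}/N^2$. Nevertheless,*

$$\mathbb P\Big(\min_{(j,k)\in I}\widetilde f_{j,k}\leqslant8L^2/\sqrt n\Big)\to1.$$

*Hence $\mathbb P(I\subseteq\widehat I)\to0$, even if the threshold is replaced by any $c'n^{-r'}$ with $c'>0$ and $r'<1/2$.*

**Proof.** Conditions 1 and 3 and the size of $I$ follow from the construction. To check Condition 2, let $U,U'$ be independent and uniform on $[-1,1]$, and put $\sigma=\operatorname{sgn}(U-U')$. Then

$$\mathbb E\sigma=\mathbb E[\sigma UU']=0,\qquad \mathbb E[\sigma U]=-\mathbb E[\sigma U']=1/3.$$

Expanding the product of two copies of the density $(1\pm\theta uv)/4$ therefore shows that its Kendall's tau is $\pm2\theta/9$. A pair in $I$ is unconditionally uniform on the square, so $\tau=0$. In each partition, the slices on which $S$ is constant have total probability at least $2/3$. Thus $f_{j,k}\geqslant4N\theta/27>2cn^{-r}$.

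For the failure probability we use a standard change of measure. Condition on $\mathbf Y=(Y_1,\dots,Y_n)$, which determines the signs $S_a$, and fix $(j,k)\in I$. Let $Q$ be the law under which the $n$ points $(X_{aj},X_{ak})$ are independent and uniform on the square.

Under $Q$, the variables $h_{ab}$ are centered, and two of them are independent when their index pairs are disjoint. So, for $|A|=m\geqslant2$,

$$\mathbb E_Q\widetilde\tau_A^{\,2}\leqslant(2m-3)\Big/\binom m2\leqslant\frac4m.$$

It follows that $\mathbb E_Q|D_J|\leqslant4\sqrt n$ and $\mathbb E_Q\widetilde f_{j,k}\leqslant4L^2/\sqrt n$. The event $G=\{\widetilde f_{j,k}\leqslant8L^2/\sqrt n\}$ therefore has $Q(G)\geqslant1/2$.

The true conditional law has density $\Lambda=\prod_a(1+\theta S_aX_{aj}X_{ak})$ with respect to $Q$. A symmetric variable $Z$ with $|Z|\leqslant\theta$ satisfies $\mathbb E[(1+Z)^{-1}]=\mathbb E[(1-Z^2)^{-1}]\leqslant e^{2\theta^2}$. By the Cauchy–Schwarz inequality,

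$$\tfrac14\leqslant Q(G)^2\leqslant\mathbb E_Q[\Lambda\mathbb I_G]\;\mathbb E_Q[\Lambda^{-1}]\leqslant\mathbb P(G\mid\mathbf Y)\,e^{2n\theta^2}.$$

Given $\mathbf Y$, the $M$ events $G$ belonging to the pairs in $I$ are independent. The probability that none occurs is at most

$$\exp\big(-Me^{-2n\theta^2}/4\big)\leqslant\exp\big(-e^{n\theta^2}/4\big)\to0.\qquad\blacksquare$$

Thus Conditions 1–3 guarantee sure screening exactly when $\eta<1-2r$, and the bound on $\log|I|$ in Condition 4 can be improved by at most a constant factor.

### 3.2. Comparison with the earlier proof

Lemma 1 of [3] bounds $\mathbb P(\max|\widetilde f_{j,k}-f_{j,k}|>\varepsilon)$ by a sum of three positive terms, one of which is

$$T(\varepsilon)=2p^2L\exp\left(-\frac{n\varepsilon^2}{72L^4}\right).$$

The same sum at $\varepsilon=cn^{-r}$ is the error bound in the theorem of [3].

If $\varepsilon<15L^2/\sqrt n$, then $T(\varepsilon)>24e^{-225/72}>1$, and that bound is vacuous. Otherwise (5) applies, and its error term is smaller than $T(cn^{-r})$ because $2N\leqslant L^2$. So Theorem 1 implies the finite-sample screening bound of [3] for every $n\geqslant8$. Also, $T(cn^{-r})\to0$ forces $\log|I|\leqslant c^2n^{1-2r}/(72L^4)$ for large $n$, which implies Condition 4. No case established in [3] is lost.

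The two-sided lemma of [3] is not needed for sure screening, but the same calculation recovers it. By the proof of Lemma 1, replacing one observation changes each $D_J$ by at most $12$. Under the hypothesis of (3), the Efron–Stein inequality gives $\operatorname{Var}F\leqslant n\beta^2/4$ [12, Corollary 3.2]. Hence $\mathbb E|D_J|\leqslant|\mathbb ED_J|+6\sqrt n$, and

$$|\mathbb E\widetilde f_{j,k}-f_{j,k}|\leqslant L^2\left(\frac3n+\frac6{\sqrt n}\right)\leqslant\frac{7.5L^2}{\sqrt n}.$$

For $\varepsilon\geqslant15L^2/\sqrt n$, applying (3) to $\pm\widetilde f_{j,k}$ now gives

$$\mathbb P\Big(\max_{j<k}|\widetilde f_{j,k}-f_{j,k}|>\varepsilon\Big)\leqslant p^2\exp\left(-\frac{n\varepsilon^2}{288N^2}\right)\leqslant T(\varepsilon).$$

**Table 1.** The two proofs of the sure screening property.

| | Proof in [3] | Section 2.3.1 |
|---|---|---|
| Tail bounds applied | three, one of them conditional | one |
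| Results imported from [2] | two concentration lemmas | none |
| Union bounds over slices | two | none |
| Order of the exponent | $n^{1-2r}/\log^4n$ | $n^{1-2r}/\log^2n$ |

## 4. Conclusion

The sure screening property of the fused interaction filter follows from the insertion identity (4), two elementary expectations and one application of McDiarmid's inequality. The proof needs neither balanced slices nor separate tail bounds for the components of the score. It extends to sample quantiles, and it reaches the largest possible order of $\log|I|$ under Condition 2.
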